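\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,am}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Algorithmic Pattern}{}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}

\title{Local Minimization with Adaptive Penalty Updates Approaches the Semidefinite Threshold for Every Constraint Satisfaction Problem over a Finite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quality of points found by exact penalty methods that adapt a vectorial penalty parameter and minimize the penalty function only locally. For binary problems whose objective is a weighted average of bounded terms, each in a bounded number of variables, we construct a penalty function in which every term has its own parameter, entering nonlinearly. At any local minimizer, the violation vector points towards a convex set of exact penalty parameters. This leads to a deterministic method whose number of local minimizations does not depend on the size of the problem. For Max-Cut the method uses one variable per vertex and attains the Goemans--Williamson ratio up to any $\varepsilon>0$. For an arbitrary weighted constraint satisfaction problem with finite domain and bounded arity, it encodes each variable by a constant number of binary ones and attains the integrality gap curve of the basic semidefinite relaxation up to additive errors $\varepsilon$. Under the Unique Games Conjecture, improving on this curve is NP-hard. The guarantees hold for every choice of local minimizers at which the penalty function does not exceed its value at the centre of the cube.
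\end{abstract}

\section{Introduction}

Exact penalty functions, which go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, have long been used to turn discrete problems into continuous ones \cite{Raghavachari,LucidiRinaldi,YuanGhanem,HuoGu}. Exactness means that the two problems have the same global solutions. In computations, however, the penalty function is minimized locally, and exactness says little about the point so obtained. With a small penalty parameter this point may be infeasible, while with a large one every feasible point may be a local minimizer.

A vectorial penalty parameter leaves more room between these extremes. Burachik, Kaya, and Price \cite{BKP} raised the parameter of each constraint according to its violation and observed good local solutions in experiments. Dolgopolik \cite{Dolgopolik} studied such penalty functions $f+\langle\tau,\varphi\rangle$ for general cones, together with the update $\tau_{t+1}=\tau_t+s_t\varphi(x_t)$ and its variants. His convergence theorems require $x_t$ to be a \emph{global} minimizer. He suggested that similar updates could also succeed within local methods. This raises a quantitative question: how good a solution can adaptive penalty updates guarantee, if only local minimization is available?

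For constraint satisfaction problems there is a precise benchmark. Goemans and Williamson \cite{GW} obtained the ratio $\alpha_{GW}\approx0.878$ for Max-Cut by rounding a semidefinite relaxation. Raghavendra \cite{Raghavendra} showed that, for every such problem, the integrality gap curve of the basic semidefinite relaxation can be approached in polynomial time, and that beating it is NP-hard under the Unique Games Conjecture \cite{Khot}; see also \cite{RS}. For Max-Cut, hardness without this conjecture is stated in the recent preprint \cite{OpenAI}. Low-rank local optimization \cite{Mei} and first order methods \cite{Steurer,Yau} can reach these benchmarks by computing an approximate solution of the relaxation, which is then rounded. Guarantees that avoid the relaxation are known for non-oblivious local search \cite{Khanna}, for spectral partitioning, which gives $0.614$ for Max-Cut \cite{Trevisan,Soto}, and for global minimizers of oscillator energies \cite{Steinerberger}.

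Our aim is to show that local minimization of a suitable exact penalty function, combined with adaptive updates, approaches the benchmark for every problem of this kind. Fix a finite domain, an arity, and $\varepsilon>0$, and let the cost be a weighted average of terms with values in $[0,1]$. After a number of local minimizations independent of the instance $\mathcal I$, our method returns an assignment of cost at most
\[
 S\big(\sdp(\mathcal I)+\varepsilon\big)+\varepsilon,
\]
where $\sdp(\mathcal I)$ is the value of the relaxation and $S$ is its integrality gap curve (Theorem~\ref{thm:CSP}). The semidefinite constraint of the relaxation is never imposed or tested. The local solver may return any local minimizer that is no worse than the centre of the cube. In general, each variable is first replaced with a very large but constant number of binary variables. For Max-Cut no such encoding is needed, and $O(\varepsilon^{-8})$ local minimizations give the ratio $\alpha_{GW}-\varepsilon$ (Theorem~\ref{thm:MaxCut}). The ratios themselves are the known ones. What is new is that a local exact penalty method attains them.

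The reason can be described briefly. If $x$ is a global minimizer of $f+\langle\tau,\varphi\rangle$ and $\tau^*$ is an exact penalty parameter, then $\langle\tau^*-\tau,\varphi(x)\rangle\ge0$. Thus the violation vector points towards every exact parameter. At local minimizers this inequality generally fails. We construct a penalty function for which it holds at \emph{every} local minimizer, for all $\tau^*$ from a large convex set. The price is that the parameter enters nonlinearly and the updates are not monotone.

Several ingredients are borrowed. The function $\xi$ below, and the second order operator associated with it, come from the diffusion of Eldan and Naor \cite{EldanNaor}, which is closely related to sticky Brownian rounding \cite{Sticky}. There a solution of the relaxation is given in advance. The derivative of a Gaussian probability with respect to a correlation is Plackett's formula \cite{Plackett}. A failed rounding attempt is used to obtain an update direction in the primal-dual methods of Arora and Kale \cite{AroraKale}, and our distance estimate is the usual one for subgradient projection \cite{Polyak}. Lemmas~\ref{lem:Robust} and~\ref{lem:Decoder} adapt the robustness and finite model arguments of Raghavendra and Steurer \cite{RS} and the sampled instances of Feige and Schechtman \cite{FS}. We prove the versions that we need.

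Section~\ref{sec:Penalty} introduces the penalty function and proves the inequality for its local minimizers. Section~\ref{sec:Updates} analyses the adaptive updates and applies them to Max-Cut. General constraint satisfaction problems are treated in Section~\ref{sec:CSP}.

\section{Exact Penalty Functions with a Parameter for Each Term}
\label{sec:Penalty}

Let $Q=[-1,1]^n$ and $M=\{-1,1\}^n$. Consider the problem
\[
 \text{minimize}\enspace f(x)=\sum_{e\in E}w_ef_e(x_{I_e})\quad\text{subject to}\quad x\in M. \eqno{(\mathcal P)}
\]
Here $E$ is finite, the weights $w_e$ are positive and sum to one, each set $I_e\subseteq\{1,\dots,n\}$ has at most $k$ elements, and $f_e\colon\{-1,1\}^{I_e}\to[0,1]$. Every index is assumed to belong to some $I_e$. Put $d_i=\sum_{e\colon i\in I_e}w_e$, so that $\sum_id_i\le k$.

Let $\mathcal N$ be the standard normal distribution function. For $u\in[-1,1]$ define
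\[
 a(u)=\mathcal N^{-1}\Big(\frac{1+u}2\Big)\in[-\infty,+\infty],\qquad
 \xi(u)=\sqrt{2/\pi}\,\exp\big(-a(u)^2/2\big).
\]
On $(-1,1)$ one has $a'=1/\xi$, $\xi'=-a$, and $\xi''=-1/\xi$. Since $\xi$ is concave and vanishes at $\pm1$,
\begin{equation}\label{eq:Xi}
 (1-|u|)/2\le\xi(u)\le1\qquad\forall u\in[-1,1].
\end{equation}
We measure infeasibility by $V(x)=\sum_id_i\xi(x_i)$. The functions $a$ and $\sgn$ act on vectors coordinatewise, with $\sgn0=1$. Matrices are paired by $\langle A,B\rangle=\trace(AB)$.

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. Fix $\gamma\in(0,1]$ and $p\in\mathbb N$. For each $e$, let there be given a nonempty set $\Omega_e$ of at most $p$ \emph{patterns}, and for each $\sigma\in\Omega_e$ a correlation matrix $R_e^\sigma\succeq\gamma I$ indexed by $I_e$. The penalty parameter of the term $e$ is a point $\tau_e$ of the simplex $\mathcal T_e$ of probability vectors on $\Omega_e$. Write $\mathcal T=\prod_e\mathcal T_e$ and
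\[
 R_e(\tau_e)=I+\sum_{\sigma\in\Omega_e}\tau_e^\sigma(R_e^\sigma-I).
\]
For $\tau_e\in\mathcal T_e$ this is a correlation matrix, and $R_e(\tau_e)\succeq\gamma I$. Let $G$ be a centred Gaussian vector with this covariance, and set
\[
 F_e(\tau_e,x)=\mathbb E\,f_e\big(\sgn(a(x_{I_e})+G)\big),\qquad
 F(\tau,x)=\sum_{e\in E}w_eF_e(\tau_e,x).
\]
For a fixed $c>0$, our penalty function is
\[
 \Phi_\tau(x)=F(\tau,x)+cV(x),\qquad x\in Q.
\]

The random vector in the definition of $F_e$ has mean $x_{I_e}$. Therefore $F_e$ majorizes the convex envelope of $f_e$ and equals $f_e$ at binary points. If $f$ is extended to $Q$ by these envelopes, then $\Phi_\tau-f$ is nonnegative and vanishes exactly on $M$, as a penalty term should. We call
\[
 \varphi_e(\tau_e,x)=\nabla_{\tau_e}F_e(\tau_e,x)\in\mathbb R^{\Omega_e}
\]
the \emph{violation vector} of the term $e$. It vanishes on $M$, although its coordinates may be negative elsewhere. For the linear penalty functions of \cite{Dolgopolik}, the gradient in the parameter is the penalty term itself.

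\begin{example}\label{ex:MaxCut}
In the Max-Cut problem, $E$ is the edge set of a weighted graph, $I_e=\{i,j\}$ consists of the endpoints of $e$, and $f_e=(1+x_ix_j)/2$. Thus $1-f(x)$ is the weight of the cut $x$. Take $\Omega_e=\{+,-\}$, and let $R_e^\pm$ have off-diagonal entry $\pm(1-\gamma)$. Then $R_e(\tau_e)$ has off-diagonal entry $r_e=(1-\gamma)(2\tau_e^+-1)$. We will use Sheppard's formula
\begin{equation}\label{eq:Sheppard}
 \mathbb E\,\sgn G_1\sgn G_2=\frac2\pi\arcsin r
\end{equation}
for jointly Gaussian standard variables with correlation $r$. It gives $F_e(\tau_e,0)=1-\arccos(r_e)/\pi$.
\end{example}

For $x\in Q$ let $J(x)=\{i\mid|x_i|<1\}$. When the remaining coordinates are held fixed, $F_e$ and $\Phi_\tau$ are smooth functions of $x_i$, $i\in J(x)$. For such a function $\Psi$ define the \emph{scaled Hessian}
\[
 H\Psi(x)=\Big(\xi(x_i)\xi(x_j)\frac{\partial^2\Psi(x)}{\partial x_i\partial x_j}\Big)_{i,j\in J(x)}.
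\]
We add or omit zero rows and columns when pairing it with other matrices.

\begin{lemma}\label{lem:Basic}
For all $e\in E$, $\tau_e,\tau_e^*\in\mathcal T_e$, and $x,x'\in Q$ one has
\begin{gather}
 |F_e(\tau_e,x)-F_e(\tau_e,x')|\le\frac12\sum_{i\in I_e}|x_i-x_i'|, \label{eq:Lipschitz}\\
 |\varphi_e^\sigma(\tau_e,x)|\le\frac k{2\gamma}\qquad\forall\sigma\in\Omega_e, \label{eq:GradBound}\\
 \big\langle R_e(\tau_e^*),HF_e(\tau_e,x)\big\rangle=2\big\langle\varphi_e(\tau_e,x),\tau_e^*-\tau_e\big\rangle. \label{eq:Identity}
\end{gather}
\end{lemma}

\begin{proof}
The signs of $a(x_i)+G_i$ and $a(x_i')+G_i$ differ with probability $|x_i-x_i'|/2$. Since $0\le f_e\le1$, this gives \eqref{eq:Lipschitz}.

For an arbitrary positive definite $R$, let $U(R,a)=\mathbb E f_e(\sgn(a+G))$, where $G$ has the centred Gaussian density $p_R$ with covariance $R$. Direct differentiation in the direction of a symmetric matrix $B$ shows that
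\begin{equation}\label{eq:Heat}
 2D_Rp_R(y)[B]=\big(y^TR^{-1}BR^{-1}y-\trace(R^{-1}B)\big)p_R(y)=\langle B,\nabla^2p_R(y)\rangle.
\end{equation}
Under $p_R$, the expression in large parentheses has mean zero and variance $2\|R^{-1/2}BR^{-1/2}\|_F^2$. Replacing $f_e$ with $f_e-1/2$ and applying the Cauchy--Schwarz inequality, we get $|D_RU[B]|\le\|B\|_F/(2\gamma)$ whenever $R\succeq\gamma I$. The choice $B=R_e^\sigma-I$, for which $\|B\|_F\le k$, yields \eqref{eq:GradBound}.

To prove \eqref{eq:Identity}, we may suppose that $I_e\subseteq J(x)$. Indeed, binary coordinates can be substituted into $f_e$, after which both sides depend only on the submatrices indexed by $I_e\cap J(x)$. Write $R=R_e(\tau_e)$, $R^*=R_e(\tau_e^*)$, and $a=a(x_{I_e})$. By \eqref{eq:Heat},
\[
 2D_RU[B]=\langle B,\nabla_a^2U\rangle.
\]
Signs do not change under positive scaling, so $U(t^2R,ta)=U(R,a)$ for $t>0$. Differentiating at $t=1$ gives
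\[
 \langle R,\nabla_a^2U\rangle+\langle a,\nabla_aU\rangle=0.
\]
By the chain rule, $HF_e=\nabla_a^2U+\diag(a_i\,\partial U/\partial a_i)$. As $R$ has unit diagonal, it follows that $\langle R,HF_e\rangle=0$. Finally, $R^*-R$ has zero diagonal, and hence
\[
 \langle R^*,HF_e\rangle=\langle R^*-R,HF_e\rangle=\langle R^*-R,\nabla_a^2U\rangle=2D_RU[R^*-R].
\]
This is \eqref{eq:Identity}.
\end{proof}

The parameters of different terms are chosen independently of each other. Those that happen to fit together play a special role.

\begin{definition}
A parameter $\tau\in\mathcal T$ is \emph{consistent}, if there is an $n\times n$ correlation matrix whose principal submatrix on $I_e$ equals $R_e(\tau_e)$ for every $e\in E$.
\end{definition}

\begin{definition}
Let $\delta\ge0$. A point $x\in Q$ is \emph{$\delta$-stable} for $\Phi_\tau$, if
\[
 H\Phi_\tau(x)+\delta\diag(d_i)_{i\in J(x)}\succeq0.
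\]
\end{definition}

Consistent parameters form a convex set. By the second order necessary condition, every local minimizer of $\Phi_\tau$ on $Q$ is $\delta$-stable for all $\delta\ge0$. Put $\langle\tau,\tau'\rangle_w=\sum_ew_e\langle\tau_e,\tau_e'\rangle$, denote the corresponding norm by $\|\cdot\|_w$, and write $\varphi=(\varphi_e)_{e\in E}$.

\begin{theorem}\label{thm:Key}
Let $\tau\in\mathcal T$ be arbitrary and $x$ be $\delta$-stable for $\Phi_\tau$. Then for every consistent $\tau^*$ one has
\begin{equation}\label{eq:Key}
 2\langle\varphi(\tau,x),\tau^*-\tau\rangle_w\ge cV(x)-\delta k.
\end{equation}
In particular, if $\tau$ is consistent, then all local minimizers of $\Phi_\tau$ on $Q$ are binary, and its global minimizers are exactly the solutions of $(\mathcal P)$.
\end{theorem}

\begin{proof}
Since $\xi^2\xi''=-\xi$, we have
\[
 H\Phi_\tau(x)=\sum_ew_eHF_e(\tau_e,x)-c\diag\big(d_i\xi(x_i)\big).
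\]
Let $X$ be a correlation matrix witnessing the consistency of $\tau^*$. The inner product of two positive semidefinite matrices is nonnegative. Pairing $X$ with the matrix from the definition of stability, we obtain
\[
 0\le\sum_ew_e\langle R_e(\tau_e^*),HF_e(\tau_e,x)\rangle-cV(x)+\delta k.
\]
Now \eqref{eq:Key} follows from \eqref{eq:Identity}. For $\tau^*=\tau$ and $\delta=0$ it gives $V(x)=0$, that is, $x\in M$. The last claim holds because $\Phi_\tau$ is continuous on the compact set $Q$ and equals $f$ on $M$.
\end{proof}

Exact local minimizers can be hard to compute. Stable points are not.

\begin{proposition}\label{prp:Solver}
For any $\delta>0$ and $\tau\in\mathcal T$, a $\delta$-stable point $x$ with $\Phi_\tau(x)\le\Phi_\tau(0)$ can be found in at most $C/\min_ew_e$ steps along directions of negative curvature. Here $C$ depends only on $k,\gamma,c,\delta$.
\end{proposition}

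\begin{proof}
Since $|\xi'(u)|\to\infty$ as $|u|\to1$, there is $\beta\in(0,1)$ such that $c\xi(u)\ge(1-|u|)/2$ for $|u|\ge1-\beta$. By \eqref{eq:Lipschitz}, replacing a coordinate with $|x_i|>1-\beta$ by its sign does not increase $\Phi_\tau$. We start at $0$ and make these replacements after every step.

Suppose that the current point $x$ is not $\delta$-stable. Choose $h$ supported on $J(x)$ such that $\|h\|_\infty=1$ and $h^TH\Phi_\tau(x)h<-\delta\sum_id_ih_i^2$. Put $y_i=\xi(x_i)h_i$. For $|t|\le\beta/2$, the free coordinates of $x+ty$ are at distance at least $\beta/2$ from $\pm1$. In that region the third derivatives of $F_e$ and $\xi$ are bounded in terms of $k,\gamma,\beta$, as one sees by differentiating the Gaussian density. Hence, for some $K=K(k,\gamma,c)>0$,
\[
 \Big|\frac{d^3}{dt^3}\Phi_\tau(x+ty)\Big|\le K\sum_ew_e\max_{i\in I_e}|h_i|^3\le K\sum_id_ih_i^2.
\]
Take $t=\min\{\beta/2,\delta/K\}$. By Taylor's formula, moving to the better of the points $x\pm ty$ decreases $\Phi_\tau$ by at least
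\[
 \frac{\delta t^2}3\sum_id_ih_i^2\ge\frac{\delta t^2}3\min_ew_e.
\]
It remains to note that $0\le\Phi_\tau\le1+ck$.
\end{proof}

\section{Adaptive Penalty Updates with Local Minimization}
\label{sec:Updates}

If descent from the centre of the cube ends at a binary point, then the value of $f$ there is at most $\Phi_\tau(0)$. We therefore want a parameter for which $\Phi_\tau(0)$ is small and the local solver does not stop far from $M$. Theorem~\ref{thm:Key} shows how to move towards the second goal. For the first one, assign a price $\ell_e^\sigma\in[0,1]$ to every pattern, put
\[
 \ell(\tau)=\sum_ew_e\langle\ell_e,\tau_e\rangle\in[0,1],
\]
and let the parameter drift slowly towards cheap patterns. In applications $F(\tau,0)$ will be bounded in terms of $\ell(\tau)$. The resulting method is Algorithmic Pattern~\ref{alg:Binary}, in which $Pr_{\mathcal T_e}$ is the Euclidean projection onto $\mathcal T_e$. Observe that the update of $\tau_e$ uses only the variables of the term $e$.

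\begin{algorithm}[ht!]
\caption{Local Exact Penalty Method with Adaptive Updates}\label{alg:Binary}
\textbf{Initial data.} Take $\varepsilon\in(0,1]$ and $\tau_1\in\mathcal T$. Put $t:=1$ and
\[
 c=\frac\varepsilon{2k},\quad\kappa=\frac{c\varepsilon}8,\quad\delta=\frac{\kappa\varepsilon}k,\quad
 s=\frac{\kappa\varepsilon\gamma^2}{2pk^2},\quad N=\Big\lceil\frac{2^{11}pk^4}{\gamma^2\varepsilon^6}\Big\rceil.
\]

\textbf{Main Step.} Find a local minimizer, or merely a $\delta$-stable point, $x_t$ of $\Phi_{\tau_t}$ on $Q$ such that $\Phi_{\tau_t}(x_t)\le\Phi_{\tau_t}(0)$. Record $z_t=\sgn x_t$. If $t=N$, return the best recorded point. Otherwise put
\[
 \tau_{t+1,e}=Pr_{\mathcal T_e}\Big(\tau_{t,e}+s\big(\varphi_e(\tau_{t,e},x_t)-\kappa\ell_e\big)\Big)\qquad\forall e\in E,
\]
increase $t$ by one, and perform the \textbf{Main Step} again.
\end{algorithm}

\begin{theorem}\label{thm:Updates}
For every run of Algorithmic Pattern~\ref{alg:Binary} and every consistent $\tau^*$ there is $t\le N$ such that
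\begin{equation}\label{eq:Good}
 \ell(\tau_t)\le\ell(\tau^*)+\varepsilon,\qquad f(z_t)\le F(\tau_t,0)+\varepsilon.
\end{equation}
This remains true if the functions $f_e$, with values in $[0,1]$, are chosen anew at each iteration. In that case $f$ and $F$ in \eqref{eq:Good} are those of iteration $t$.
\end{theorem}

\begin{proof}
Call an iteration good, if $\ell(\tau_t)\le\ell(\tau^*)+\varepsilon$ and $V(x_t)\le\varepsilon/2$. For such an iteration, \eqref{eq:Xi} and \eqref{eq:Lipschitz} give
\[
 f(z_t)\le F(\tau_t,x_t)+V(x_t)\le\Phi_{\tau_t}(0)+\frac\varepsilon2\le F(\tau_t,0)+ck+\frac\varepsilon2,
\]
so that \eqref{eq:Good} holds.

Suppose that none of the $N$ iterations is good, and define $\tau_{N+1}$ by the same update. Write $g_{t,e}=\varphi_e(\tau_{t,e},x_t)-\kappa\ell_e$ and $\rho=\kappa\varepsilon/2=\varepsilon^3/(32k)$. By Theorem~\ref{thm:Key},
\[
 \langle g_t,\tau^*-\tau_t\rangle_w\ge\frac c2V(x_t)+\kappa\big(\ell(\tau_t)-\ell(\tau^*)\big)-\rho.
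\]
If $\ell(\tau_t)>\ell(\tau^*)+\varepsilon$, the right-hand side exceeds $\kappa\varepsilon-\rho=\rho$. If $V(x_t)>\varepsilon/2$, it exceeds $2\kappa-\kappa-\rho\ge\rho$.

Put $B=k\sqrt p/\gamma$, so that $s=\rho/B^2$. From \eqref{eq:GradBound} and $\kappa\le k/(2\gamma)$ we get $\|g_t\|_w\le B$. Projections are nonexpansive, and therefore
\[
 \|\tau_{t+1}-\tau^*\|_w^2<\|\tau_t-\tau^*\|_w^2-2s\rho+s^2B^2=\|\tau_t-\tau^*\|_w^2-\frac{\rho^2}{B^2}.
\]
The weights sum to one, so $\|\tau_1-\tau^*\|_w^2\le2$. Since $N\ge2B^2/\rho^2$, summation gives $\|\tau_{N+1}-\tau^*\|_w^2<0$, which is impossible.

Neither consistency nor any of the constants depends on the functions $f_e$. This proves the last assertion.
\end{proof}

Recall that $\alpha_{GW}$ is the largest number such that $\arccos(r)/\pi\ge\alpha_{GW}(1-r)/2$ for all $r\in[-1,1]$.

\begin{theorem}\label{thm:MaxCut}
In Example~\ref{ex:MaxCut} let $\gamma=\varepsilon$, $\ell_e^+=1$, and $\ell_e^-=0$. Then for every graph with positive edge weights, every run of Algorithmic Pattern~\ref{alg:Binary} performs $\lceil2^{16}\varepsilon^{-8}\rceil$ local minimizations and returns a cut whose weight is at least $\alpha_{GW}-5\varepsilon$ times the maximal one.
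\end{theorem}

\begin{proof}
Here $k=p=2$, which gives the value of $N$. Let $z$ be a maximum cut and $W\ge1/2$ be its weight. For an edge $e$ with endpoints $i,j$, let $\tau_e^*$ be concentrated on the sign of $z_iz_j$. The matrix $(1-\gamma)zz^T+\gamma I$ shows that $\tau^*$ is consistent, and $\ell(\tau^*)=1-W$.

For any $\tau\in\mathcal T$ one has $(1-r_e)/2\ge\tau_e^--\gamma/2$. Hence
\[
 1-F(\tau,0)=\sum_ew_e\frac{\arccos r_e}\pi\ge\alpha_{GW}\Big(1-\ell(\tau)-\frac\varepsilon2\Big).
\]
By Theorem~\ref{thm:Updates}, some recorded cut has weight at least
\[
 \alpha_{GW}\Big(W-\frac{3\varepsilon}2\Big)-\varepsilon\ge\alpha_{GW}W-\frac{5\varepsilon}2\ge(\alpha_{GW}-5\varepsilon)W. \qedhere
\]
\end{proof}

\begin{remark}
For Max-Cut the update is explicit. Let $p_r$ be the standard bivariate normal density with correlation $r$, equal to zero if an argument is infinite. By \eqref{eq:Heat}, the method adds
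\[
 s\Big(2(1-\gamma)\,p_{r_e}\big(a(x_i),a(x_j)\big)-\frac\kappa2\Big)
\]
to $\tau_e^+$ and truncates the result to $[0,1]$. So the parameter of an edge receives a positive contribution when both endpoints are fractional, and slowly decreases otherwise. As in the combined updates of \cite{Dolgopolik}, a violation term is added to a constant one, but here the constant is negative.
\end{remark}

\section{Adaptive Penalty Updates for Constraint Satisfaction Problems}
\label{sec:CSP}

Let $q,k\ge2$, $D=\{1,\dots,q\}$, and $\mathcal F$ be any family of functions $D^k\to[0,1]$. An \emph{instance} $\mathcal I$ over $\mathcal F$ is a problem
\[
 \text{minimize}\enspace h(y)=\sum_{e\in E}w_eh_e(y_e)\quad\text{subject to}\quad y\in D^n.
\]
Here $h_e\in\mathcal F$, the weights are as before, $y_e$ is a tuple of $k$ distinct variables, and every variable occurs in some term. The optimal value is denoted by $\opt(\mathcal I)$.

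For $1\le b\le q-1$ let $\chi_b\colon D\to\{-1,1\}$ be equal to $1$ exactly at $b$. Together with the constant $1$, these functions form a basis of $\mathbb R^D$. For $\sigma\in D^k$ let $\chi(\sigma)$ be the vector with coordinates $1$ and $\chi_b(\sigma_i)$, indexed by
\[
 P_k=\{0\}\cup\big(\{1,\dots,k\}\times\{1,\dots,q-1\}\big).
\]
For $\lambda\in\mathbb R^{D^k}$ put $C(\lambda)=\sum_\sigma\lambda^\sigma\chi(\sigma)\chi(\sigma)^T$. If $\lambda$ is a probability vector, then $C(\lambda)$ is a correlation matrix. Given a matrix $X$ indexed by $P_n$, denote by $X_e$ its principal submatrix corresponding to the index $0$ and the variables of $e$. The \emph{basic semidefinite relaxation} is
\[
 \sdp(\mathcal I)=\min\Big\{\sum_ew_e\langle h_e,\lambda_e\rangle\Bigm|X\succeq0,\enspace X_e=C(\lambda_e)\enspace\forall e\in E\Big\},
\]
where the $\lambda_e$ range over probability vectors on $D^k$. This is the relaxation of \cite{Raghavendra,RS}, written in the basis $1,\chi_1,\dots,\chi_{q-1}$. Clearly, $\sdp(\mathcal I)\le\opt(\mathcal I)$. The \emph{integrality gap curve} of $\mathcal F$ is the nondecreasing function
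\[
 S(\beta)=\sup\big\{\opt(\mathcal I)\bigm|\mathcal I\text{ is an instance over }\mathcal F,\ \sdp(\mathcal I)\le\beta\big\}.
\]

We first check that small errors in the constraints of the relaxation can be corrected (cf.~\cite{RS}).

\begin{lemma}\label{lem:Robust}
For every $\eta\in(0,1)$ there is $\zeta=\zeta(q,k,\eta)\in(0,1]$ with the following property. Let $\lambda_e$ be probability vectors, $\widehat X\succeq0$, and $\widehat X_{00}=1$. If all entries of all matrices $\widehat X_e-C(\lambda_e)$ have absolute value at most $\zeta$, then
\[
 \sdp(\mathcal I)\le\sum_ew_e\langle h_e,\lambda_e\rangle+2\eta.
\]
\end{lemma}

\begin{proof}
Below $K$ is a sufficiently large constant depending only on $q$ and $k$. Each product $\chi_b\chi_{b'}$ is a linear combination of $1,\chi_1,\dots,\chi_{q-1}$. Hence, whenever the coordinates of $\lambda$ sum to one, the diagonal block of $C(\lambda)$ corresponding to a variable is a fixed affine function $\Gamma$ of the corresponding part of row $0$. Replace every such block of $\widehat X$ with the value prescribed by $\Gamma$, and call the result $\overline X$. Then $\overline X-\widehat X$ is block diagonal, vanishes in row $0$, and has spectral norm at most $K\zeta$.

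The functions $1$, $\chi_b(\sigma_i)$, and $\chi_b(\sigma_i)\chi_{b'}(\sigma_{i'})$ with $i<i'$ are linearly independent on $D^k$. So there is a vector $\vartheta_e$ with zero sum and $\|\vartheta_e\|_\infty\le K\zeta$ such that $C(\lambda_e+\vartheta_e)$ agrees with $\overline X_e$ in row $0$ and in all off-diagonal blocks. The diagonal blocks of both matrices are given by $\Gamma$. Thus $\overline X_e=C(\lambda_e+\vartheta_e)$.

Let $X^\circ$ be the second moment matrix of the vector $(1,\chi_b(y_i))$, where $y$ is uniformly distributed on $D^n$. Then $X^\circ\succeq\diag(0,\Sigma,\dots,\Sigma)$, where the covariance matrix $\Sigma$ of $(\chi_b)_{b<q}$ is positive definite. Put
\[
 X=(1-\eta)\overline X+\eta X^\circ,\qquad
 \lambda_e'=(1-\eta)(\lambda_e+\vartheta_e)+\eta q^{-k}\mathbf1,
\]
so that $X_e=C(\lambda_e')$. If $K\zeta\le\eta\min\{\lambda_{\min}(\Sigma),q^{-k}\}$, then $X\succeq0$, each $\lambda_e'$ is a probability vector, and $\langle h_e,\lambda_e'\rangle\le\langle h_e,\lambda_e\rangle+2\eta$.
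\end{proof}

Let us now encode an instance as a problem of the form $(\mathcal P)$. Fix $\theta\in(0,1/2]$ and $m,L\in\mathbb N$. Introduce binary variables $z_{\mu,j,l}$, where $\mu\in P_n$, $1\le j\le m$, and $1\le l\le L$. Those with $\mu=0$ form a common word $\omega_0$, and those with $\mu=(i,b)$, $b<q$, form the word $\omega_i$ of the variable $i$. A \emph{decoder} is a map
\[
 \psi\colon\{-1,1\}^{mL}\times\{-1,1\}^{(q-1)mL}\to D.
\]
It turns $z$ into the assignment $y_i=\psi(\omega_0,\omega_i)$, and we put $f_e^\psi(z)=h_e(y_e)$. The number of decoders does not depend on the instance. The set $I_e$ consists of the bits of $\omega_0$ and of the words of the variables of $e$, and has $\widehat k=(1+k(q-1))mL$ elements.

The patterns of a term are the assignments of its variables. Namely, we set $\Omega_e=D^k$ and
\begin{equation}\label{eq:Patterns}
 \ell_e^\sigma=h_e(\sigma),\qquad
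 R_e^\sigma=(1-\theta)I+\theta\,\chi(\sigma)\chi(\sigma)^T\otimes I_{m\times m}\otimes\mathbf1_L\mathbf1_L^T.
\end{equation}
These are correlation matrices, and $R_e^\sigma\succeq I/2$. Thus Section~\ref{sec:Updates} applies with $\widehat k$ in place of $k$, $p=q^k$, and $\gamma=1/2$. Denote by $F^\psi$ the function $F$ built from the terms $f_e^\psi$.

The next lemma bounds the value at the centre of the cube. It is essential that it holds for \emph{all} parameters, since those generated by the method need not be consistent.

\begin{lemma}\label{lem:Decoder}
For every $\eta\in(0,1/2]$ there are $\theta,m,L$, depending only on $q,k,\eta$, such that for every instance over $\mathcal F$ and every $\tau\in\mathcal T$ one has
\[
 \min_\psi F^\psi(\tau,0)\le S\big(\ell(\tau)+4\eta\big)+\eta.
\]
\end{lemma}

\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:Robust}. Fix $e$, write $C=C(\tau_e)$, and let $Z=\sgn G$, where $G$ is centred Gaussian with covariance $R_e(\tau_e)$. The vector $Z$ consists of words $\omega_0,\omega_1,\dots,\omega_k$. For $\mu\in P_k$ define
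\[
 v_\mu=\sqrt{\frac\pi{2\theta m}}\,\Big(\frac1L\sum_{l=1}^LZ_{\mu,j,l}\Big)_{j=1}^m\in\mathbb R^m.
\]
Note that $v_0=v_0(\omega_0)$ and $v_{(i,b)}=v_b(\omega_i)$, where the maps $v_0(\cdot)$ and $v_b(\cdot)$ depend neither on $e$ nor on $i$.

By \eqref{eq:Sheppard}, $\mathbb E Z_{\mu,j,l}Z_{\nu,j,l'}=\frac2\pi\arcsin(\theta C_{\mu\nu})$, unless $(\mu,l)=(\nu,l')$. Moreover, the parts of $Z$ with different $j$ are independent. Using $|\arcsin u-u|\le|u|^3$, we obtain
\[
 \big|\mathbb E\langle v_\mu,v_\nu\rangle-C_{\mu\nu}\big|\le\theta^2+\frac\pi{2\theta L},\qquad
 \operatorname{Var}\langle v_\mu,v_\nu\rangle\le\frac{\pi^2}{4\theta^2m}.
\]
As $\theta\le1/2$, two different bits agree with probability at most $2/3$. Consequently, $\omega_i=\omega_{i'}$ with probability at most $(2/3)^m$ for $1\le i<i'\le k$.

Call an outcome $Z$ \emph{regular} for $e$, if the words $\omega_1,\dots,\omega_k$ are distinct and
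\[
 |\langle v_\mu,v_\nu\rangle-C_{\mu\nu}|\le\zeta/4\qquad\forall\mu,\nu\in P_k.
\]
Choose $\theta$ and then $L$ so that $\theta^2+\pi/(2\theta L)\le\zeta/8$. By Chebyshev's inequality there is $m=m(q,k,\eta)$ for which $Z$ is regular with probability at least $1-\eta$.

Define an auxiliary instance $\mathcal J$ over $\mathcal F$. It has one term for each pair $(e,Z)$ with $Z$ regular for $e$. This term applies $h_e$ to the $k$ distinct variables named $(\omega_0,\omega_1),\dots,(\omega_0,\omega_k)$. Its weight is $w_e$ times the probability of $Z$ for the term $e$, divided by a normalizing constant from $[1-\eta,1]$. An optimal assignment of $\mathcal J$ extends to a decoder. Irregular outcomes have total probability at most $\eta$, and hence
\begin{equation}\label{eq:Auxiliary}
 \min_\psi F^\psi(\tau,0)\le\opt(\mathcal J)+\eta.
\end{equation}

It remains to estimate $\sdp(\mathcal J)$. Fix a unit vector $v^\circ\in\mathbb R^m$. For each word $\omega_0$ choose an orthogonal matrix $O(\omega_0)$ that maps $v_0(\omega_0)$ to $\|v_0(\omega_0)\|v^\circ$. Assign the vector $v^\circ$ to the index $0$ and the vector $O(\omega_0)v_b(\omega)$ to the index $((\omega_0,\omega),b)$. Let $\widehat X$ be the Gram matrix of these vectors.

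All variables of a term $(e,Z)$ share the word $\omega_0$. Therefore the corresponding submatrix of $\widehat X$ is the Gram matrix of the vectors $v_\mu$, with $v_0$ normalized. Regularity gives $|\,\|v_0\|-1|\le\zeta/4$, so this submatrix differs from $C(\tau_e)$ by at most $\zeta$ in every entry. Apply Lemma~\ref{lem:Robust}, assigning the probability vector $\tau_e$ to the term $(e,Z)$. It yields
\[
 \sdp(\mathcal J)\le\frac{\ell(\tau)}{1-\eta}+2\eta\le\ell(\tau)+4\eta.
\]
Thus $\opt(\mathcal J)\le S(\ell(\tau)+4\eta)$, and the claim follows from \eqref{eq:Auxiliary}.
\end{proof}

The complete method is Algorithmic Pattern~\ref{alg:CSP}. It requires no knowledge of the family $\mathcal F$ or of the curve $S$.

\begin{algorithm}[ht!]
\caption{Local Exact Penalty Method for Constraint Satisfaction}\label{alg:CSP}
\textbf{Initial data.} Take $\varepsilon\in(0,1]$, put $\eta=\varepsilon/5$, and take $\theta,m,L$ from Lemma~\ref{lem:Decoder}. Initialize Algorithmic Pattern~\ref{alg:Binary} with the data \eqref{eq:Patterns} and with $(\eta,\widehat k,q^k,1/2)$ in place of $(\varepsilon,k,p,\gamma)$.

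\textbf{Main Step.} Choose a decoder $\psi_t$ minimizing $F^\psi(\tau_t,0)$. Perform one Main Step of Algorithmic Pattern~\ref{alg:Binary} for the terms $f_e^{\psi_t}$, and record the assignment $y_t$ decoded from $z_t$ by $\psi_t$. After $N$ such steps return the recorded assignment of least cost.
\end{algorithm}

\begin{theorem}\label{thm:CSP}
Let $q,k\ge2$ and $\varepsilon\in(0,1]$. For every family $\mathcal F$ of functions $D^k\to[0,1]$ and every instance $\mathcal I$ over $\mathcal F$, every run of Algorithmic Pattern~\ref{alg:CSP} returns an assignment $y$ with
\[
 h(y)\le S\big(\sdp(\mathcal I)+\varepsilon\big)+\varepsilon\le S\big(\opt(\mathcal I)+\varepsilon\big)+\varepsilon.
\]
The run consists of $N$ local minimizations in $(1+n(q-1))mL$ variables, where $N$, $m$, and $L$ depend only on $q$, $k$, and $\varepsilon$.
\end{theorem}

\begin{proof}
Let $(X,\lambda)$ be an optimal solution of the relaxation, and put $\tau_e^*=\lambda_e$. Then $\ell(\tau^*)=\sdp(\mathcal I)$. The correlation matrix
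\[
 (1-\theta)I+\theta\,X\otimes I_{m\times m}\otimes\mathbf1_L\mathbf1_L^T
\]
shows that $\tau^*$ is consistent. By Theorem~\ref{thm:Updates}, in the version with varying terms, there is $t\le N$ such that
\[
 \ell(\tau_t)\le\sdp(\mathcal I)+\eta,\qquad h(y_t)\le F^{\psi_t}(\tau_t,0)+\eta.
\]
Lemma~\ref{lem:Decoder} and the monotonicity of $S$ now give $h(y_t)\le S(\sdp(\mathcal I)+5\eta)+2\eta$. Since $5\eta=\varepsilon$, this proves the estimate. The numbers $m$, $L$, $\widehat k$, and hence $N$, were defined in terms of $q,k,\varepsilon$ only.
\end{proof}

\begin{remark}
The estimate can be stated as an approximation ratio. Suppose that $\alpha\in[0,1]$ and $1-\opt\ge\alpha(1-\sdp)$ for all instances over $\mathcal F$. Then $S(\beta)\le1-\alpha(1-\beta)$, and so
\[
 1-h(y)\ge\alpha\big(1-\opt(\mathcal I)\big)-2\varepsilon.
\]
Thus a single penalty method inherits, up to an additive error, every ratio that can be proved by comparison with the basic relaxation.
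\end{remark}

\begin{remark}
Let $\mathcal F$ be finite, $\mathcal I_0$ be an instance over $\mathcal F$, and $\eta>0$. Raghavendra \cite{Raghavendra} proved that, under the Unique Games Conjecture, it is NP-hard to distinguish instances over $\mathcal F$ with $\opt\le\sdp(\mathcal I_0)+\eta$ from those with $\opt\ge\opt(\mathcal I_0)-\eta$. In this sense the curve in Theorem~\ref{thm:CSP} is the best possible for any efficient algorithm. On the other hand, for equal weights and fixed $q,k,\varepsilon$, Proposition~\ref{prp:Solver} implements the whole method in $O(|E|)$ steps along directions of negative curvature. This count assumes exact linear algebra and exact evaluation of Gaussian integrals of bounded dimension. We have not analysed the bit complexity.
\end{remark}

\begin{remark}
The constants in Theorem~\ref{thm:CSP}, above all the number of decoders, are far too large for computation, as are those of the universal rounding schemes in \cite{Raghavendra,RS}. Only the discreteness of the variables is treated as a hard constraint, and all other constraints enter through the cost. Finally, our results concern the penalty function of Section~\ref{sec:Penalty}. They make no claim about the monotone updates of \cite{BKP,Dolgopolik} applied to the standard $\ell_1$ penalty function.
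\end{remark}

\end{document}
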